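# Ladder: The Price of Removing Per-sample Storage in Pipeline Parallel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training sends an activation and its gradient across every link for every sample. Per-sample caches were introduced to reduce this traffic, and recent work shows that convergence survives their removal. We study what the removal costs in communication. Consider smooth non-convex pipelines with $N$ samples, activation width $d$ and effective width $r\le d$, a noise-stability parameter that can always be taken equal to $d$. For large datasets and $r$ at least logarithmic, we prove that finding an $\epsilon$-stationary point without per-sample storage takes
$$\tilde\Theta\big(\min\{d\sqrt N\,\epsilon^{-2},\ \sqrt{rd}\,\epsilon^{-3}\}\big)$$
bits. The lower bound covers all interactive randomized protocols with small memory and polynomially many oracle calls. It is attained by **Ladder-SC**, which on streaming data sends $\tilde O(\sqrt{rd})$ bits per sample. A second variant, **Ladder-PC**, keeps a per-sample cache and, in multi-epoch training, goes below this bound by a polynomial factor. Thus per-sample storage cannot in general be removed for free.

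## 1 Introduction

A model too large for one device is commonly cut into consecutive stages. On slow networks, the messages between stages then dominate the training time. Experiments suggest that these messages can be compressed by large factors [1, 2, 5, 6]. One family of methods caches the activation of every sample and transmits changes [2, 3, 4]. The cache can be enormous, and Kong et al. [1] showed that it is not needed for convergence. This leaves two questions. How little communication is possible without the cache? Can the cache achieve something that no cache-free method can?

**Problem statement.** Workers $1,\dots,E$, with $E\ge2$, are arranged on a line and solve
$$\min_{w\in\mathbb R^p}\ \ell(w)=\mathbb E_{x\sim\mathcal D}[L(x;w)],\qquad y_0=x,\quad y_e=a_e(y_{e-1},w_e),\quad L(x;w)=y_E. \tag{1}$$
Worker $e$ owns $a_e$ and $w_e$, and $y_1,\dots,y_{E-1}\in\mathbb R^d$. The law $\mathcal D$ is uniform on $N$ samples, or arbitrary if $N=\infty$. The goal is a point with $\|\nabla\ell(w)\|\le\epsilon$. We write the stages as
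$$a_e(y,w_e)=s_e\,y+b_e(y,\rho_ew_e). \tag{2}$$
The known constant $s_e\in\{0,1\}$ marks a skip connection, and $s_1=s_E=0$. We set $\rho_E=1$, and $\rho_e=\rho\in[0,1]$ for $e<E$. Every pipeline has this form with $s_e=0$ and $\rho=1$. A small $\rho$ describes fine-tuning with slowly moving lower stages, and $\rho=0$ freezes them.

**Fundamental challenges.** An unbiased message of $o(d)$ bits has an error much larger than the vector it encodes, and the next nonlinear stage turns that error into bias. An upper bound must remove the bias without giving back the saving. A lower bound must handle any use of memory, including joint sketches of many samples, and any use of interaction.

### 1.1 Limitations in existing works

**(L1) No saving in total communication.** The guarantees in [1, 2] amount to at least order $d$ bits for each gradient that an uncompressed method would need.

**(L2) No lower bound under a memory constraint.** Oracle lower bounds [16, 17, 18] do not count bits. Lower bounds for data-parallel compression, such as [22], concern a different problem and allow unlimited memory.

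**(L3) Unknown value of per-sample storage.** To our knowledge, no result separates methods with a cache from methods without one.

### 1.2 Contributions

**(C1).** We propose **Ladder**, for **LA**yered **D**ithering with **D**ebiased **E**stimation against a **R**eference. With a single shared cache entry, it uses as many gradients as uncompressed SPIDER [7], up to logarithms, and saves a factor of up to $\sqrt{d/r}$ in bits. This addresses **(L1)**.

**(C2).** We prove a matching lower bound for all protocols with limited memory, addressing **(L2)**.

**(C3).** With a per-sample cache, Ladder beats this lower bound in multi-epoch training by the factor $\rho^{-1/2}(d/r)^{1/4}$, capped by the number of epochs. For frozen lower stages we determine the optimal communication on both sides of the storage threshold. This addresses **(L3)**.

**Table 1.** Bits per link to reach $\|\nabla\ell\|\le\epsilon$, up to logarithms, for $d\le r/\epsilon^2$. The first three rows convert the rates listed in [1], at order $d$ bits per message. Theorem 3 gives the conditions for the lower bound.

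| Algorithm | Bits | Storage |
|---|---|---|
| AQ-SGD [2] | $dN^2\epsilon^{-4}$ | $p+Nd$ |
| Clapping-FC [1] | $d\epsilon^{-6}$ | $p+d$ |
| Clapping-FU [1] | $d\epsilon^{-4}$ | $p+d$ |
| Uncompressed SPIDER [7] | $\min\{d\sqrt N\epsilon^{-2},\,d\epsilon^{-3}\}$ | $p+d$ |
| **Ladder-SC** | $\min\{d\sqrt N\epsilon^{-2},\,\sqrt{rd}\,\epsilon^{-3}\}$ | $p+d$ |
| **Lower bound** | $\min\{d\sqrt N\epsilon^{-2},\,\sqrt{rd}\,\epsilon^{-3}\}$ | up to $\min\{Nd,\,cr\epsilon^{-2}\}$ bits |
| **Ladder-PC** | $Nd+d^{3/4}r^{1/4}\sqrt{\rho N}\,\epsilon^{-2}$ | $p+Nd$ |

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The Jacobian of $b_e$ is $\nabla b_e=(\nabla_1b_e,\nabla_2b_e)$. The symbol $\lesssim$ hides factors depending only on $E$ and the constant $\Lambda$ of Assumption 1. The symbol $\tilde O$ also hides powers of $\log(2dp/\epsilon)$, and of $\log N$ when a per-sample cache is used. Throughout, $\epsilon\le1/2$.

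## 2 Prior Arts

We recall the computations on which Ladder builds. Appendix A covers other related work.

### 2.1 Pipeline-parallel back-propagation

Let $\rho>0$ and $v_E=1$. With $b_e$ and its Jacobians evaluated at $(y_{e-1},\rho_ew_e)$, one *pass* consists of the following steps.

- **Forward** ($e=1,\dots,E-1$): send $\alpha_e=b_e$, and set $y_e=s_ey_{e-1}+\alpha_e$.
- **Backward** ($e=E,\dots,2$): send $\beta_e=\rho\,\nabla_1b_e^\top v_e$, and set $v_{e-1}=s_ev_e+\beta_e/\rho$.
- **Gradient** (all $e$): compute $u_e=\rho_e\nabla_2b_e^\top v_e$.

Then $(u_1,\dots,u_E)=\nabla L(x;w)$. Let $M(x,w)$ be the list of the $2E-2$ exact messages $\alpha_e,\beta_e$. For simplicity, every message is relayed to all workers.

### 2.2 AQ-SGD and Clapping

Both methods compress the difference between a message and a reference known to both ends. In AQ-SGD [2], the forward reference is the activation stored at the last visit to the same sample. In Clapping [1], it is the message reconstructed in the previous iteration, and samples are repeated so that this reference stays useful. Clapping therefore needs only one batch of references.

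## 3 Ladder Algorithm

Ladder has a step length $\gamma$, with $1/\gamma$ a power of two, a cache refresh period $q$, and a staleness scale $\zeta$. All quantizer randomness and coin flips are shared.

**Layered dithering.** Algorithm 1 is a known quantizer whose error is exactly Gaussian [12, 13]. We run it at noise levels so high that most of its integers are zero. A message costs one *word*, plus one word for each nonzero integer. A word will be $\tilde O(1)$ bits.

> **Algorithm 1.** $\mathsf{Send}(\mu,\bar\mu,\tau)$, for a message $\mu\in\mathbb R^d$ and a reference $\bar\mu$.
> 1. For each $i$, draw independent $R_i\sim\chi_3$ and $V_i\sim\mathrm{Unif}[0,1)$. Set $h_i=2\tau R_i$.
> 2. Transmit the positions and values of the nonzero integers $I_i=\lfloor(\mu_i-\bar\mu_i)/h_i+V_i\rfloor$.
> 3. The received message is $\tilde\mu_i=\bar\mu_i+h_i(I_i-V_i+\tfrac12)$.

A *$\tau$-pass against* a list $\bar M$ is a pass in which every message goes through $\mathsf{Send}$, with the corresponding entry of $\bar M$ as its reference.

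**Debiased estimation.** A gradient computed from the cache alone needs no communication. Algorithm 2 corrects it by a randomized telescoping sum [10], in which accurate passes are rare.

> **Algorithm 2.** $\mathsf{Grad}(x,w,\eta)$, where $\bar M$ is the cache entry for $x$.
> 1. Set $\bar k=\max\{1,\lceil\log_2(\zeta/\gamma)\rceil\}$, $\delta_k=2^{-k}\zeta$ and $\pi_k=\min\{1,\delta_k/\eta\}$.
> 2. Draw independent $B_k\sim\mathrm{Bernoulli}(\pi_k)$ for $1\le k\le\bar k$.
> 3. Let $G_0$ be the gradient at $(x,w)$ obtained by treating $\bar M$ as the received messages. For $k\ge1$, let $G_k$ be the gradient from a $(\delta_k/\sqrt r)$-pass against $\bar M$.
> 4. Return $\hat G=G_0+\sum_{k=1}^{\bar k}\frac{B_k}{\pi_k}(G_k-G_{k-1})$, running only the passes that have a nonzero coefficient.

**Incorporation of variance reduction.** Gradient differences are arranged in a binary tree, as in [8, 9]. A difference over $2^j$ steps needs $4^j$ samples but tolerates an error of $2^j\gamma$ in each. Hence the levels that use many samples can use short messages.

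> **Algorithm 3.** Ladder.
>
> Set $w^{(0)}=0$, $T=\gamma^{-2}$ and $J=\min\{\log_2(1/\gamma),\lceil\log_4N\rceil\}$. For $t=0,\dots,T-1$:
> 1. If $q$ divides $t$, refresh each cache entry. That is, store the messages received in a $(\zeta/\sqrt d)$-pass at $w^{(t)}$ against the zero list.
> 2. Let $j\le J$ be largest with $2^j\mid t$, and set $\eta=2^j\gamma$.
> 3. If $j=J$, let $g^{(t)}$ be the average of $\mathsf{Grad}(x,w^{(t)},\eta)$ over $4^J$ fresh samples, or over the whole dataset if $N\le4^J$.
> 4. If $j<J$, let $g^{(t)}$ be $g^{(t-2^j)}$ plus the average, over $4^j$ fresh samples, of $\mathsf{Grad}(x,w^{(t)},\eta)-\mathsf{Grad}(x,w^{(t-2^j)},\eta)$.
> 5. Each worker sets $w_e^{(t+1)}=w_e^{(t)}-\gamma g_e^{(t)}/\|g_e^{(t)}\|$, with $0/0=0$.
>
> Output $w^{(t)}$ for a uniformly random $t<T$.

**Ladder-SC vs. Ladder-PC.** The *shared cache* variant keeps one entry, computed on a fresh sample at each refresh and used for all samples. It takes $q=1/\gamma$ and $\zeta=1$. The *per-sample cache* variant keeps $N$ entries and draws sample indices from the shared randomness. It takes
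$$q=\big\lceil2\sqrt{N/\rho}\,(d/r)^{1/4}\big\rceil,\qquad\zeta=\rho q\gamma .$$

**Memory overhead.** Besides the cache, a worker keeps the integers of the current pass, an accumulator and its output. For each $i\le J$, it also keeps its block of the latest pair $(w^{(t)},g^{(t)})$ with $2^i\mid t$. Iterates and accumulators are rounded to a grid of inverse-polynomial spacing. The grid is fine enough that rounding changes each $g^{(t)}$ by at most $\gamma$ and each step by at most $\gamma^2$.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** There is $\Lambda\ge1$ such that every $b_e$ and $\nabla b_e$ is $\Lambda$-Lipschitz. Moreover, $\|b_e(0,0)\|\le\Lambda$ for $e<E$, $\ \mathbb E\|x\|^2\le\Lambda^2$, and $\ell(0)-\inf\ell\le\Lambda$.

These are the smoothness and data conditions of [1], with smoothness required of the first stage too and with a normalization at the origin.

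**Assumption 2 (effective width).** There is $r\in[1,d]$ such that, for $Z\sim\mathcal N(0,I_d)$, all $y,w$, all $\tau>0$ and all unit vectors $v$,
$$\begin{aligned}
\|b_e(y+\tau Z,w)-b_e(y,w)\|_{L^2}&\le\Lambda\sqrt r\,\tau&&(2\le e<E),\\
\|(\nabla b_e(y+\tau Z,w)-\nabla b_e(y,w))^\top v\|_{L^2}&\le\Lambda\sqrt r\,\tau&&(2\le e\le E),\\
\|\nabla_2b_e(y,w)\|_F&\le\Lambda\sqrt r&&(1\le e<E).
\end{aligned}$$

**Remark 1.** Assumption 1 implies Assumption 2 with $r=d$. A smaller $r$ means that the stages attenuate isotropic noise, a property of the kind studied in [15]. No fixed subspace is assumed, and the sensitive directions may change with the sample and the parameters. A dense trainable matrix next to a link will typically force $r$ to be of order $d$.

**Remark 2.** By rescaling the second argument of $b_e$, an instance with a given $\rho$ is also an instance for any larger $\rho$. We run Ladder with $\max\{\rho,\epsilon^4\}$ in place of $\rho$, which does not change the bounds below.

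**Protocols.** The workers share a read-only random string. Worker 1 can draw samples, and can fetch them by index if $N<\infty$. Worker $e$ accesses its stage through an oracle that returns $a_e$ and $\nabla a_e$ at any chosen point.

A worker has *storage* $S$ if its state is an $S$-bit string. The raw data are not counted. The state and the random string determine the next action: call the oracle, send a bit, wait for a bit, or output the block $w_e$. The next state is any measurable function of the state, the random string and the reply.

A protocol *solves* an instance if $\|\nabla\ell(w)\|\le\epsilon$ with probability at least $2/3$. Its communication $\mathsf B$ is the worst-case number of bits on a link, counting both directions.

### 4.2 Ladder convergence

The following lemma gives the price of accuracy.

**Lemma 1.** Let Assumptions 1–2 hold. Fix $x,w,\bar M$ and $\eta\ge\gamma$, and put $\sigma=\|M(x,w)-\bar M\|$. The output of Algorithm 2 satisfies
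$$\|\mathbb E\hat G-\nabla L(x;w)\|\lesssim\gamma,\qquad\mathbb E\|\hat G-\nabla L(x;w)\|^2\lesssim\eta^2(1+\sigma^2/\zeta^2).$$
The expected number of words sent is $\lesssim\bar k\min\{d,\ \sqrt{rd}\,(\zeta+\sigma)/\eta\}$.

**Theorem 1 (shared cache).** Under Assumptions 1–2, Ladder-SC with a suitable $\gamma$ solves (1) with storage $\tilde O(p+d)$, with $\tilde O(\min\{\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ oracle calls, and with
$$\mathsf B=\tilde O\Big(\min\Big\{\frac{d\sqrt N}{\epsilon^2},\ \frac{\sqrt{rd}}{\epsilon^3}\Big\}+\frac d\epsilon\Big).$$

**Theorem 2 (per-sample cache).** Under Assumptions 1–2 with $N<\infty$, Ladder-PC with a suitable $\gamma$ solves (1) with storage $\tilde O(p+Nd)$ and
$$\mathsf B=\tilde O\Big(Nd+\frac{d^{3/4}r^{1/4}\sqrt{\rho N}}{\epsilon^2}\Big).$$

The proofs are in Appendix B.

### 4.3 Lower bound without per-sample storage

The two terms of the minimum in Theorem 1 meet at the dataset size
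$$n_*=\frac r{d\epsilon^2}.$$

**Theorem 3.** There are universal constants $c,C>0$ such that the following holds for all $E\ge2$, $\Lambda\ge1$, $\rho\in[0,1]$ and $Q\ge1$. Put $n=\min\{N,\lfloor cn_*\rfloor\}$, and suppose that
$$n\ge n_*^{2/3},\qquad C\log(Q/\epsilon)\le r\le d.$$
Consider a protocol that solves every instance satisfying Assumptions 1–2 with $p\le dn_*/\sqrt n$, and whose last worker makes at most $Q$ oracle calls. Then:

1. $\mathsf B\ge nd/2$, whatever the storage.
2. If the last worker has storage $S\le nd$, then $\mathsf B\ge c\,d\sqrt n/\epsilon^2$.

Both bounds hold even if the other workers have unlimited storage and know the dataset.

The proof is in Appendix C.

**Optimal communication without per-sample storage.** Consider protocols with $\mathrm{poly}(1/\epsilon)$ oracle calls and storage $(p+d)\mathcal L$, where $\mathcal L$ is a fixed polylogarithm large enough for Theorem 1. If $n^{3/2}\ge2\mathcal Ln_*$, this storage is at most $nd$ on the instances of Theorem 3. If also $r\ge C'\log(1/\epsilon)$, Theorems 1 and 3 show that the optimal communication is
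$$\tilde\Theta\big(\min\{d\sqrt N\epsilon^{-2},\ \sqrt{rd}\,\epsilon^{-3}\}\big).$$
On streaming data, the width $d$ is therefore replaced by the geometric mean $\sqrt{rd}$, and it cannot be replaced by $r$. The lower bound applies to finite-precision Clapping within these budgets, whatever its compressor and lazy-sampling schedule.

**The price of removing the cache.** Let $n_*^{2/3}\le N\le cn_*$. With one bit of storage per activation coordinate in the dataset, every protocol covered by Theorem 3 sends $\Omega(d\sqrt N/\epsilon^2)$ bits. With polylogarithmically many bits per coordinate, Ladder-PC sends fewer by the factor
$$\tilde\Omega\Big(\min\Big\{\frac{(d/r)^{1/4}}{\sqrt\rho},\ \frac1{\epsilon^2\sqrt N}\Big\}\Big).$$
The second term is the number of epochs, up to logarithms. For $r\ll d$, the gap is polynomial even when all stages move at full speed.

**Fine-tuning.** For $\rho=0$, both sides are tight. The optimum drops from $\tilde\Theta(d\sqrt N/\epsilon^2)$ to $\tilde\Theta(Nd)$ as the storage grows from $Nd$ to $\tilde O(Nd)$. This needs no low-width assumption. For $r=d$ and $N\asymp\epsilon^{-2}$, the drop is from $\tilde\Theta(d\epsilon^{-3})$ to $\tilde\Theta(d\epsilon^{-2})$.

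## 5 Conclusions

We determined, up to logarithms, the communication complexity of pipeline-parallel learning without per-sample storage on large datasets, and showed that such storage can reduce it polynomially. We have not shown that Theorem 2 is optimal for general $\rho>0$. Our lower bound does not cover $N<n_*^{2/3}$, and its second part does not cover storage above $cr/\epsilon^2$. As in [1], the constants in our upper bounds can grow exponentially with the depth.

# Appendix

## A More related works

**Activation compression.** SplitCom and SplitLite [3, 4] use per-sample caches in split fine-tuning. The methods in [5, 6] insert learned low-dimensional bottlenecks, whereas we keep the objective fixed. Unbiased sketches of the backward pass are studied in [23]. Multilevel debiasing was applied to data-parallel gradient compression in [11]. Our count of nonzero integers follows the sparsity argument of QSGD [14].

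**Lower-bound techniques.** Our hard function is a chain in the style of [16]. Confining the noise to the front of the chain by a smooth gate is an idea from [17]. Spreading each hidden direction weakly over all samples, which keeps every sample loss smooth, appears in [18]. Cutting a run at its moments of progress and treating the memory as a message is familiar from memory lower bounds such as [19]. Lemma 6 is an entropy version of the Gap-Hamming bound for vector outputs. Taking many vectors from one side of a rectangle, as its proof does, goes back to [20, 21].

## B Proof of the convergence rate

### B.1 Notations and proof roadmap

Hats denote values in the exact pass. Tildes denote values rebuilt from received messages. Unmarked $\alpha_e,\beta_e,u_e$ are computed from tilded inputs, before any transmission.

By Assumption 1 and induction over the stages, $\|\hat v_e\|\lesssim1$. Moreover, $\nabla L$ is bounded and Lipschitz with constants $\lesssim1$, and
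$$\|M(x,w)-M(x',w')\|\lesssim\|x-x'\|+\rho\|w-w'\|. \tag{3}$$
The factor $\rho$ appears because forward messages depend on $w$ only through $\rho w$, while backward messages carry an explicit factor $\rho$.

We analyze one message, then one pass, then one call of $\mathsf{Grad}$, and finally the whole run.

### B.2 One message and one pass

**Lemma 2.** Given $\mu$ and $\bar\mu$, the error $\tilde\mu-\mu$ of Algorithm 1 has law $\mathcal N(0,\tau^2I_d)$. The expected number of nonzero integers is at most $\min\{d,\sqrt d\,\|\mu-\bar\mu\|/\tau\}$.

*Proof.* Given $R_i$, the error in coordinate $i$ is uniform on $[-\tau R_i,\tau R_i]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence the error is distributed as $\tau$ times a coordinate of a standard Gaussian vector in $\mathbb R^3$.

Next, $\mathbb E|\lfloor a+V_i\rfloor|=|a|$ for real $a$, and $\mathbb E[1/R_i]=\sqrt{2/\pi}$. Thus $\mathbb E|I_i|\le|\mu_i-\bar\mu_i|/\tau$. Sum over $i$ and apply Cauchy–Schwarz. ∎

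The error law does not depend on the input, so the errors of successive messages are independent.

**Lemma 3.** In a $\tau$-pass at fixed $(x,w)$, each of $\alpha_e-\hat\alpha_e$, $\beta_e-\hat\beta_e$ and $u_e-\hat u_e$ has $L^2$ norm $\lesssim\sqrt r\,\tau$.

*Proof.* We suppress the parameter argument. We have $\alpha_1=\hat\alpha_1$. If the claim holds for $\alpha_1,\dots,\alpha_{e-1}$, then
$$\tilde y_{e-1}=\hat y_{e-1}+\tau'Z+\Delta,$$
where $Z$ is standard Gaussian, $\tau'\le\sqrt E\tau$ and $\|\Delta\|_{L^2}\lesssim\sqrt r\tau$. Remove $\Delta$ using Assumption 1, and then $\tau'Z$ using Assumption 2. This proves the claim for $\alpha_e$ when $e<E$. For $2\le e\le E$, it also gives
$$\|(\nabla b_e(\tilde y_{e-1})-\nabla b_e(\hat y_{e-1}))^\top\hat v_e\|_{L^2}\lesssim\sqrt r\,\tau. \tag{4}$$
For $e=E$, this is the claim for $\beta_E$ and $u_E$.

Now proceed downward. For $2\le e<E$,
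$$(\beta_e,u_e)-(\hat\beta_e,\hat u_e)=\nabla b_e(\tilde y_{e-1})^\top(\rho\tilde v_e-\rho\hat v_e)+\rho\,(\nabla b_e(\tilde y_{e-1})-\nabla b_e(\hat y_{e-1}))^\top\hat v_e. \tag{5}$$
By induction, $\rho\tilde v_e-\rho\hat v_e=\tau''Z'+\Delta'$ with the same bounds as above, and $Z'$ is independent of the forward noise. Letting $\tau\to0$ in Assumption 2 gives $\|\nabla_1b_e\|_F\le\Lambda\sqrt r$. So the first term of (5) has $L^2$ norm $\lesssim\sqrt r\tau$, and (4) bounds the second. For $e=1$, only the block $u_1$ is needed and $\tilde y_0=x$, so the same argument applies. ∎

### B.3 Proof of Lemma 1

Lemma 3 gives $\|G_k-\nabla L\|_{L^2}\lesssim\delta_k$ for $k\ge1$. The values $y_e$ and $\rho v_e$ rebuilt from $\bar M$ are within $O(\sigma)$ of the exact ones. By Assumption 1 and the decomposition (5), $\|G_0-\nabla L\|\lesssim\sigma$.

Write
$$\hat G=G_{\bar k}+\sum_k\Big(\frac{B_k}{\pi_k}-1\Big)(G_k-G_{k-1}).$$
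The sum has mean zero and $\delta_{\bar k}\le\gamma$, which proves the bias bound. Its terms are orthogonal and vanish unless $\delta_k<\eta$. Its second moment is therefore
$$\lesssim\sum_{k:\,\delta_k<\eta}\eta\delta_k+\mathbf 1\{\delta_1<\eta\}\frac{\eta\sigma^2}{\delta_1}\lesssim\eta^2\Big(1+\frac{\sigma^2}{\zeta^2}\Big).$$

In pass $k$, each message is within $O(\sigma+\delta_k)$ of its reference in $L^2$. By Lemma 2, the pass costs $\lesssim\min\{d,\sqrt{rd}(\sigma+\zeta)/\delta_k\}$ expected words. It is run only if $B_k=1$ or $B_{k+1}=1$, which has probability at most $2\pi_k$. Multiplying and summing over $k$ proves the last claim. ∎

### B.4 A master bound

**Lemma 4.** Both variants satisfy $\mathbb E\|\nabla\ell(w^{\rm out})\|\lesssim\gamma\log(2/\gamma)$. With $N_c\in\{1,N\}$ cache entries, the expected number of words is
$$\tilde O\Big(T\min\{2^Jd,\ \sqrt{rd}\,\zeta/\gamma\}+N_cd\,(1+T/q)\Big). \tag{6}$$

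*Proof.* **Step 1: staleness.** Each step has length $\lesssim\gamma$, and $q\ge2^J$ in both variants. So every point passed to $\mathsf{Grad}$ is within $O(q\gamma)$ of the last refresh point. By Lemmas 2 and 3, a refreshed entry has $L^2$ error $\lesssim\zeta$. Now (3) gives $\mathbb E\sigma^2\lesssim\zeta^2$, averaged over the sample. For Ladder-SC, this uses $\mathbb E\|x-x'\|^2\lesssim1$ and $\zeta=1$.

**Step 2: gradient error.** Given the past, the summands of a batch are independent, and their average has bias $\lesssim\gamma$. We bound its expected conditional variance by Lemma 1 and Step 1.

- If $j<J$, each of the $4^j$ summands has second moment $\lesssim4^j\gamma^2$.
- If $j=J$ and $N>4^J$, there are $\gamma^{-2}$ summands, each with second moment $\lesssim1$.
- If $j=J$ and $N\le4^J$, there are $N>4^{J-1}$ summands and no sampling error. Their average variance is $\lesssim4^J\gamma^2$.

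In each case, the batch average has $L^2$ error $\lesssim\gamma$. Up to rounding, $g^{(t)}$ is a sum of at most $J+1$ batch averages whose targets telescope to $\nabla\ell(w^{(t)})$. Hence
$$\|g^{(t)}-\nabla\ell(w^{(t)})\|_{L^2}\lesssim(J+1)\gamma.$$

**Step 3: descent.** Apply $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$ in each block. Smoothness gives
$$\ell(w^{(t+1)})\le\ell(w^{(t)})-\gamma\|\nabla\ell(w^{(t)})\|+2\sqrt E\,\gamma\,\|g^{(t)}-\nabla\ell(w^{(t)})\|+O(\gamma^2).$$
Summing over the $T=\gamma^{-2}$ steps proves the first claim.

**Step 4: communication.** Level $j$ makes $O(2^jT)$ calls of $\mathsf{Grad}$. By Lemma 1 and Step 1, they cost on average $\tilde O(\min\{d,\sqrt{rd}\,\zeta/(2^j\gamma)\})$ words each. A refresh costs $O(d)$ words per entry. Summing gives (6). ∎

### B.5 Proofs of Theorems 1 and 2

Take $\gamma\asymp\epsilon/\log(2/\epsilon)$ so small that $\mathbb E\|\nabla\ell(w^{\rm out})\|\le\epsilon/10$. The output is then $\epsilon$-stationary with probability at least $0.9$.

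For Ladder-SC, substitute $\zeta=1$, $q=1/\gamma$ and $2^J\le2\sqrt N$ in (6). The number of oracle calls is $\tilde O(2^JT)$. For Ladder-PC, (6) is at most
$$\tilde O\big(T\rho q\sqrt{rd}+Nd+TNd/q\big)=\tilde O\big(Nd+Td^{3/4}r^{1/4}\sqrt{\rho N}\big).$$

It remains to pass from words to bits. Cache entries are stored as their transmitted integers and decoded with the shared string. The run produces polynomially many integers, including the grid coordinates of iterates and accumulators. Each has polynomially bounded expected absolute value, by Lemmas 2 and 3, (3) and Assumption 1.

By Markov's inequality and a union bound, all these integers fit in $\tilde O(1)$ bits with probability at least $0.99$. Also with probability at least $0.99$, the number of words is at most $100$ times its expectation. Stop the run if either limit is exceeded. The bounds on communication and storage then hold surely, and the success probability exceeds $2/3$. ∎

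## C Proof of the lower bound

### C.1 Notations and proof roadmap

The hard instance is a chain of $K$ locks. The key to lock $j$ is the product of a matrix $U_j$ with the vector $Y$ of all activations. The last worker sees $U_j$ only after opening lock $j-1$, and it cannot remember $Y$. We show that each lock then costs a constant number of bits per coordinate of $Y$.

All constants in this appendix are universal. Let $\kappa_0$ be the constant of Lemma 6, and put $\kappa=\kappa_0/2$. We choose $C_0$ large in terms of $\kappa$, then $c$ small, then $C$ large. Set
$$m=\lfloor r/2\rfloor,\quad d'=d-m,\quad D=nd',\quad\lambda=\frac{4C_0\,\epsilon\sqrt n}{\kappa},\quad K=\Big\lfloor\frac{\sqrt n}{\lambda^2}\Big\rfloor .$$
The conditions $n_*^{2/3}\le n\le cn_*$ imply
$$16\le n\le\epsilon^{-2},\qquad\lambda^2\le\frac m{4d},\qquad1\le K\le\epsilon^{-2},\qquad Km\le\min\Big\{\frac D2,\frac{dn_*}{\sqrt n}\Big\},\qquad\frac{KD}2\ge\frac{c\,d\sqrt n}{\epsilon^2}. \tag{7}$$

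Fix a smooth non-increasing $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth $h$ with $0\le h'\le1$, with $h=0$ on $[0,3]$ and $h'=1$ on $[4,\infty)$.

### C.2 The hard instance

Draw independent $Y_i\in\mathbb R^{d'}$ and $U_{j,i}\in\mathbb R^{m\times d'}$ with standard Gaussian entries, for $i\le n$ and $j\le K$. Concatenate them over $i$ into $Y\in\mathbb R^D$ and $U_j\in\mathbb R^{m\times D}$. Put
$$\xi_{j,i}=\frac{U_{j,i}Y_i}{\sqrt{md'}},\qquad c_j=\frac{U_jY}{\sqrt{mD}}=\frac1{\sqrt n}\sum_i\xi_{j,i}.$$
Call the draw *good* if $D/2\le\|Y\|^2\le2D$ and, for all $i,j$,
$$\|U_{j,i}\|\le3\sqrt{d'},\qquad\|\xi_{j,i}\|\le2,\qquad\|c_j\|\le2.$$
Each condition fails with probability $e^{-\Omega(m)}$, by the standard tail bounds for chi-squared variables and Gaussian operator norms. Since $r\ge C\log(Q/\epsilon)$, the draw is good with probability at least $0.99$.

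**Data.** Fix labels $\iota_1,\dots,\iota_n\in\mathbb R^m$ of norm $1/2$ at mutual distances at least $1/3$. They exist by the Gilbert–Varshamov bound. Let $x_i=(\iota_i,\lambda Y_i/\sqrt m)\in\mathbb R^d$.

If $N<\infty$, the dataset has $\lfloor N/n\rfloor$ copies of each $x_i$ and is padded with zeros. Put $\nu=N/(n\lfloor N/n\rfloor)\le2$. If $N=\infty$, use the uniform law on the $x_i$ and put $\nu=1$.

**Stages.** The stages below $E$ pass their input on unchanged and have no parameters. That is, $b_1(x)=x$, and $s_e=1$, $b_e=0$ for $1<e<E$.

The last stage has input $(\iota,y)\in\mathbb R^m\times\mathbb R^{d'}$ and parameters $w_E=\lambda z$, where $z=(z_1,\dots,z_K)\in(\mathbb R^m)^K$. Define $\theta_0=1$ and
$$\theta_j=\psi\Big(\frac{\|z_j-c_j\|}\kappa\Big),\qquad\phi_j=\psi\Big(\frac{\|z_j\|}8\Big),\qquad\omega_j=\theta_{j-1}^4\,\psi\Big(\sum_{k\ge j}\theta_k^2\Big).$$
With $\mathrm{clip}(u)=\psi(\|u\|/4)\,u$, set
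$$\Xi_j(\iota,y)=\sum_{i=1}^n\psi(8\|\iota-\iota_i\|)\ \mathrm{clip}\Big(\frac{U_{j,i}\,y}{\lambda\sqrt{d'}}\Big),$$
$$F(z)=\sum_{j=1}^K\Big[\theta_{j-1}^4\,\phi_j\Big(\tfrac12\|z_j\|^2-\langle c_j,z_j\rangle-50\Big)+h(\|z_j\|)\Big],$$
$$a_E=\frac{\lambda^2}{C_0\sqrt n}\Big[F(z)+\sum_{j=1}^K\omega_j\phi_j\,\big\langle c_j-\nu\sqrt n\,\Xi_j(\iota,y),\ z_j\big\rangle\Big]. \tag{8}$$

**Lemma 5.** For a good draw, the instance satisfies Assumptions 1–2 with $\Lambda=1$. Every $\epsilon$-stationary point has $\|z_j-c_j\|\le\kappa/2$ for all $j$.

*Proof.* We have $\Xi_j(x_i)=\xi_{j,i}$ and $\Xi_j(0)=0$. Hence $\mathbb E_x[\nu\sqrt n\,\Xi_j]=c_j$, and $\ell=\lambda^2F/(C_0\sqrt n)$.

**Stationary points.** Suppose $j$ is the first index with $\|z_j-c_j\|>\kappa/2$. Then $\theta_{j-1}=1$. Differentiate $F$ in the direction $(z_j-c_j)/\|z_j-c_j\|$ of block $j$.

The factors $\theta_j$ and $\phi_j$ do not increase in this direction, and they multiply non-positive quantities. Their derivatives therefore contribute non-negatively, as does that of $h$. If $\|z_j\|\le4$, the quadratic contributes $\|z_j-c_j\|>\kappa/2$. Otherwise $h$ contributes at least $(\|z_j\|-2)/(\|z_j\|+2)\ge1/3$. So $\|\nabla\ell\|\ge\lambda\kappa/(2C_0\sqrt n)=2\epsilon$.

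**Smoothness.** We first show that
$$\sum_j\big(|\omega_j|+\|\nabla\omega_j\|+\|\nabla^2\omega_j\|\big)=O(1). \tag{9}$$
Only indices with $\sum_{k\ge j}\theta_k^2\le1$ contribute. They form a terminal segment, on which $\sum_j\theta_{j-1}^2\le2$. For such $j$, the gradient and Hessian of $\sum_{k\ge j}\theta_k^2$ have norm $O(1)$, because the summands depend on disjoint blocks. The derivatives of $\theta_{j-1}^4$ of order at most two are $O(\theta_{j-1}^2)$. This proves (9).

The label bumps have disjoint supports, and $\|U_{j,i}\|\le3\sqrt{d'}$. So $\Xi_j$ has bounded derivatives of order at most two in $(\iota,y/\lambda)$. By (9), the sum in (8), divided by $\sqrt n$, has bounded first and second derivatives in $(\iota,y/\lambda,z)$.

The Hessian of $F$ is block tridiagonal with bounded blocks, and $\|\nabla F\|=O(\sqrt K)$. Since $\lambda\le1$ and $\lambda\sqrt{K/n}\le1$, the first and second derivatives of $a_E$ in $(\iota,y,w_E)$ are $O(1/C_0)$.

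Further, $F(0)\le0$ and $F\ge-52K$, so $\ell(0)-\inf\ell\le52/C_0$. Also $\mathbb E\|x\|^2\le1/4+2\lambda^2d'/m\le1$. Assumption 1 follows.

**Effective width.** Only $e=E$ needs checking. First add $\tau Z_2$ to $y$, with $\iota$ fixed. At most one label $i$ is active, and $\nabla a_E$ changes by at most
$$O(1/C_0)\sum_j\big(|\omega_j|+\|\nabla\omega_j\|\big)\,\frac{\tau\|U_{j,i}Z_2\|}{\sqrt{d'}}.$$
Since $\|U_{j,i}\|_F\le3\sqrt{md'}$, this has $L^2$ norm $O(\tau\sqrt m/C_0)$ by (9). Then add $\tau Z_1$ to $\iota\in\mathbb R^m$. Smoothness bounds the further change by the same amount. ∎

### C.3 The cost of one key

Below, $H$ is Shannon entropy and $\mathsf h$ is differential entropy, both in nats.

**Lemma 6.** There is a universal $\kappa_0\in(0,1/12)$ with the following property. Let $D\ge8m$, and let $Y\in\mathbb R^D$ and $U\in\mathbb R^{m\times D}$ be independent with standard Gaussian entries. Let $\Pi$ be finite-valued with $H(\Pi)\le8D$, and suppose that $U$ and $Y$ are independent given $\Pi$. If $A(U,\Pi)$ is a union of at most $e^m$ balls of radius $\kappa_0\sqrt m$, then
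$$\Pr\big[UY/\sqrt D\in A(U,\Pi)\big]\le1/100.$$

*Proof.* Put $X=UY/\sqrt D$ and $k=\lfloor D/(2m)\rfloor\ge D/(4m)$. Given $\Pi$, draw $k$ independent copies of $U$, independently of $Y$, and stack them into $V\in\mathbb R^{km\times D}$. Each copy has the same joint law with $(Y,\Pi)$ as $U$ does.

Let the rows of $P$ and $P^\perp$ be orthonormal bases of the row space of $V$ and of its complement. Subadditivity and a change of variables give
$$k\,\mathsf h(X\mid U,\Pi)\ge\mathsf h\big(VY/\sqrt D\mid V,\Pi\big)=\tfrac12\mathbb E\log\det(VV^\top/D)+\mathsf h(PY\mid V,\Pi). \tag{10}$$

For the last term, $\mathsf h(Y\mid V,\Pi)=\mathsf h(Y\mid\Pi)\ge\frac D2\log(2\pi e)-8D$. Comparison with the standard Gaussian density gives
$$\mathsf h(P^\perp Y\mid V,\Pi)\le\tfrac D2\log(2\pi)+\tfrac12\mathbb E\|Y\|^2=\tfrac D2\log(2\pi e).$$
By subadditivity, $\mathsf h(PY\mid V,\Pi)\ge-8D$.

For the determinant, convexity bounds the relative entropy of $V$ with respect to the standard Gaussian law by $kI(U;\Pi)\le8kD$. Under the Gaussian law, $\det(VV^\top/D)$ is a product of $km$ independent variables $\chi^2_a/D$, each with $a\ge D/2$. For $t=\lfloor D/8\rfloor\ge D/16$,
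$$\mathbb E(\chi_a^2/D)^{-t}=\prod_{l=1}^t\frac D{a-2l}\le4^t.$$
The Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$ yields
$$-t\,\mathbb E\log\det(VV^\top/D)\le8kD+kmt\log4.$$
Substituting both estimates in (10),
$$\mathsf h(X\mid U,\Pi)\ge-64-m\log2-32m\ge-97m.$$

The set $A$ has volume at most $e^m(2\pi e\kappa_0^2)^{m/2}\le(12\kappa_0)^m$. Let $\alpha=\Pr[X\in A]$. Bound the entropy by the cross-entropy with the equal mixture of the uniform law on $A$ and $\mathcal N(0,I_m)$. Since $\mathbb E\|X\|^2=m$,
$$\mathsf h(X\mid U,\Pi)\le\log2+\alpha m\log(12\kappa_0)+\tfrac m2\log(2\pi e)\le3m+\alpha m\log(12\kappa_0).$$
Thus $\alpha\log\frac1{12\kappa_0}\le100$, and a small enough $\kappa_0$ proves the lemma. ∎

### C.4 Proof of Theorem 3

Run the protocol on the random instance. Let $\mathcal R$ contain all the protocol's randomness, including its sample draws. Merge workers $1,\dots,E-1$ into one sender. Each bit it sends is a function of $Y$, $\mathcal R$ and the earlier traffic on the last link. Count the last worker's output as one more oracle call.

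**Step 1: truncated oracles.** For $1\le j\le K+1$, let $O_j$ be the oracle for (8) with $\theta_k$ replaced by zero for all $k\ge j$. After this replacement $\omega_j=\theta_{j-1}^4$, so $c_j$ cancels in (8). Later blocks contribute only $h(\|z_k\|)$. Hence $O_j$ depends only on $U_1,\dots,U_j$ and $c_1,\dots,c_{j-1}$.

If $\|z_k-c_k\|\ge\kappa$ for all $k\ge j$, then these $\theta_k$ and their gradients vanish, and $O_j$ agrees with the true oracle.

**Step 2: the ideal run.** Start at level $j=1$. At each call, increase $j$ for as long as $j\le K$ and the queried point has $\|z_j-c_j\|<\kappa$. Then answer with $O_j$. Stop after at most $Q+1$ calls.

This run can differ from the true run only if a call answered at a level below some $k$ has $\|z_k-c_k\|<\kappa$. The list of calls answered below level $k$ is determined by $(\mathcal R,Y,U_1,\dots,U_{k-1})$. Given these variables,
$$c_k\sim\mathcal N\Big(0,\ \frac{\|Y\|^2}{mD}I_m\Big).$$
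When $\|Y\|^2\ge D/2$, this law gives mass at most $(3\kappa)^m$ to any ball of radius $\kappa$. So the probability that the draw is good and the two runs differ is at most $K(Q+1)(3\kappa)^m\le0.01$.

**Step 3: each level is expensive.** Let $\mathcal F_j$ be the event that the ideal run reaches and leaves level $j$, exchanging at most $D$ bits while at that level. We claim that if $S\le nd$, then
$$\Pr[\mathcal F_j]\le1/100. \tag{11}$$

Let $\mathcal V\subset\mathbb R^D$ be the span of the rows of $U_1,\dots,U_{j-1}$. Condition on the variable $W$ consisting of $\mathcal R$, these matrices, the projection of $Y$ onto $\mathcal V$, and the restriction of $U_j$ to $\mathcal V$. This fixes $c_1,\dots,c_{j-1}$. In orthonormal coordinates on $\mathcal V^\perp$, the remaining parts $Y'$ of $Y$ and $U'$ of $U_j$ are independent and standard Gaussian. By (7), $D'=\dim\mathcal V^\perp\ge D/2\ge8m$.

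Let $\Sigma$ be the last worker's state just before the call that raises the level to $j$. For $j=1$, let it be the initial state. Given $W$, the whole run up to that moment is a function of $Y'$.

From $\Sigma$, continue the protocol with the oracle $O_j$, never changing the oracle again. Stop after $Q+1$ calls, or just before a $(D+1)$-st further bit is exchanged. Let $\Pi$ consist of $\Sigma$ and the exchanged bits with their directions. Give $\Pi$ a separate value if level $j$ is never reached. Since $S\le nd\le2D$, it takes at most $2^{4D+2}$ values. Hence its entropy, given any value of $W$, is at most $4D\le8D'$.

Given $W$, each event $\{\Pi=\pi\}$ is the intersection of two conditions.

- The state $\Sigma$ and the sender's bits agree with $\pi$. This depends only on $Y'$.
- The last worker, started from the recorded state and fed the recorded incoming bits, produces the rest of $\pi$ and no further exchange. This depends only on $U'$.

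The separate value is a condition on $Y'$ alone. Therefore $U'$ and $Y'$ remain independent given $\Pi$.

The calls in this continuation are functions of $(W,U',\Pi)$. If $\mathcal F_j$ occurs, one of them has $\|z_j-c_j\|<\kappa$. Now $c_j$ equals $U'Y'/\sqrt{mD}$ plus a vector fixed by $W$. So $U'Y'/\sqrt{D'}$ lies in one of $Q+1\le e^m$ balls determined by $(W,U',\Pi)$, each of radius
$$\kappa\sqrt{mD/D'}\le\kappa_0\sqrt m .$$
Lemma 6 gives (11). For $j=1$, the state $\Sigma$ is fixed by $\mathcal R$, so (11) holds without any storage bound.

**Step 4: conclusion.** With probability at least $\frac23\cdot0.99-0.01>\frac12$, the draw is good, the output is $\epsilon$-stationary, and the true and ideal runs coincide. On this event, Lemma 5 shows that the ideal run passes all $K$ levels.

If $\mathsf B\le D$, this event implies $\mathcal F_1$, contradicting (11). Hence $\mathsf B>D\ge nd/2$, which is the first claim.

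Now let $S\le nd$, and suppose that $\mathsf B\le KD/2$. On the same event, at least $K/2$ of the events $\mathcal F_j$ occur. By (11) and Markov's inequality, this has probability at most $1/50$, again a contradiction. By (7),
$$\mathsf B>\frac{KD}2\ge\frac{c\,d\sqrt n}{\epsilon^2}.\qquad∎$$
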